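\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\PFA}{P_{\rm FA}}
\newcommand{\PFR}{P_{\rm FR}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Threshold for Key--Based Biometric Authentication\\ with Unknown Finite--Alphabet Sources}
\author{Claude}
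\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A key--based authentication system replaces the enrolled biometric signal by a secret key and a public helper message. The rate functions that give the best known trade--offs between false accepts (FA) and false rejects (FR) depend on the distribution of that signal, which in practice is unknown. We ask when a single system can serve every source, with arbitrary memory, for which an ordinary distance--threshold matcher has FA exponent at least $E$.

For finite alphabets, an additive distance, and a compact convex set of admissible noise statistics, we show that there is a sharp asymptotic threshold $E^*$. It is the supremum of the conditional rate--distortion function over all side information that is less noisy than a genuine reading. For $E>E^*$, one system makes both error probabilities exponentially small for all these sources. For $E<E^*$, a vanishing FR probability forces the worst--case FA probability to tend to one.

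For binary signals with a fraction $p<1/2$ of errors, $E^*=4p(1-p)[\ln2-h(1/(4-4p))]$, where $h$ is the binary entropy function. This is less than $0.07$ bit per symbol. The impossibility bound of Fuller, Reyzin and Smith for fuzzy extractors with a small error probability is therefore tight. We also find the optimal key rate in an interval above this threshold, and we show that for the Hamming distance, $E^*$ is bounded independently of the alphabet size.
\end{abstract}

\section*{I. Introduction}

In authentication based on secret key generation \cite{AC93}, \cite{IW10}, a user enrolls with a biometric signal $\bX=(X_1,\ldots,X_n)$. An encoder turns it into a secret key $S$ and a helper message $W$, and the latter is made public. To log in, the user supplies a fresh reading $\bY$, and is admitted if the decoder recovers $S$ from $(\bY,W)$. A false reject (FR) occurs if the genuine user is turned away. A false accept (FA) occurs if an imposter, after inspecting $W$, forges a reading that is admitted.

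For a known memoryless source $P_X$, the achievable rates are given by Ignatenko and Willems \cite{IW10}, and error exponents were derived by Merhav \cite{M17}. In \cite{M18}, Merhav studied the trade--off between the two exponents. He showed that, for a target FA exponent $E_0$, the optimal length of the helper message of a sequence $\bx$ is $\ln[1/P(\bx)]-nE_0$, unless the type of $\bx$ is too rare to matter. He also showed that this rate function can be much better than a fixed rate. To use it, however, the designer must know the probability of every biometric signal. Real biometrics have strong dependencies, and their distributions cannot be learned from samples to such precision. Moreover, an imposter may have a better model than the designer.

This paper asks what can be done without a model. We keep one assumption, namely, that the biometric works well when no protection is required. Specifically, the ordinary matcher, which stores $\bX$ and admits $\by$ if $d(\bX,\by)\le nD$, should admit any fixed $\by$ with probability at most $e^{-nE}$. Some assumption of this kind is unavoidable, since an imposter can also present that $\by$ to a key--based system with the same tolerance. Is there one key--based system that is secure for all such sources?

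The same question was raised in cryptography, where these systems are called fuzzy extractors \cite{DORS08}. Fuller, Reyzin and Smith \cite{FRS} introduced the above assumption under the name of {\it fuzzy min--entropy}. They proved that it suffices when the source is known. Their method, like that of \cite{M18}, hashes $\bx$ to a length determined by its probability. For unknown binary sources and a fraction $p$ of errors, they built on Holenstein and Renner \cite{HR05} to show that no system exists, even with a small FR probability, if $E$ is below
\begin{equation}\label{frs}
4p(1-p)\left[\ln2-h\left(\frac{1}{4-4p}\right)\right].
\end{equation}
A negative result for continuous sources appears in \cite{FP18}. On the positive side, the best guarantee for the whole class that we are aware of is that of fixed--rate binning \cite{DORS08}, which requires $E>h(p)$. Asymptotically, no binary source has $E>\ln2-h(p)$, so this guarantee is void once $p$ exceeds about $0.11$. Other constructions for low--entropy sources use computational assumptions or further structure of the source \cite{CFPRS}.

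We close this gap, and we do so for arbitrary finite alphabets, additive distances and compact convex sets of noise statistics, including every discrete memoryless channel (DMC). The main result is that the possible and the impossible values of $E$ are separated by a threshold $E^*$, which has a single--letter description. In the binary case, $E^*$ equals (\ref{frs}). Thus it is the constructions that had to be improved. At $p=0.1$, for example, the requirement drops from $0.469$ to $0.053$ bit per symbol. We also determine the optimal key rate for binary signals in an interval above $E^*$.

A few words on the techniques and their origins are in order. Our encoder samples the signal, passes the samples through noisy channels, and bins the outputs at type--dependent rates. Sampling before extraction is a classical device \cite{V04}. Noisy preprocessing comes from one--way key agreement for memoryless sources \cite{AC93}, \cite{HR05}, and type--dependent rates are as in \cite{M18}. The converse uses the idea of \cite{FRS}, of regarding side information as the choice of a source. The new part is the proof that this kind of encoder is secure for {\it all} sources above the threshold. We show that if the sequences on which it fails had significant probability, they would carry a distribution that looks like a product distribution on small random samples. The memoryless theory applies to that distribution, and it yields a contradiction. One step of the argument is the pinning lemma of \cite{Mon08}, \cite{RT12}.

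The paper is organized as follows. Section II fixes the notation, and Section III gives the model, the background and the objectives. Section IV establishes the general threshold. Section V studies it for the Hamming distance. Section VI derives the optimal key rate near the binary threshold.

\section*{II. Notation Conventions}

Capital letters denote random variables, lower case letters denote their values, and calligraphic letters denote sets. Vectors are in bold face. Logarithms are natural, unless bits are mentioned. A subscript on an information measure or on the expectation $\bE$ indicates the underlying distribution. The binary entropy function is $h(\cdot)$.

The type of $\bx$ is $\hat P_{\bx}$, and the joint type of $(\bx,\by)$ is $\hat P_{\bx\by}$. Type classes and conditional type classes are denoted by $\cT(Q_X)$ and $\cT(Q_{X|Z}|\bz)$. A quantity is {\it exponentially small} if it is at most $e^{-nc}$ for all $n\ge n_0$, where $c>0$ and $n_0$ depend neither on the source nor on the sequences involved.

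\section*{III. Problem Setting, Preliminaries and Objectives}

\subsection*{A. Problem Setting}

Let $\cX$ and $\cY$ be finite alphabets, with $|\cX|\ge2$. Let $d:\cX\times\cY\to[0,\infty)$ satisfy $\min_yd(x,y)=0$ for every $x$, and let $D>0$. We put $d(\bx,\by)=\sum_id(x_i,y_i)$, and we call $\cB(\by)=\{\bx:d(\bx,\by)\le nD\}$ a {\it ball}. For $E>0$, the class of sources is
\begin{equation}
\cP_n(E)=\Big\{P\mbox{ on }\cX^n:~\max_{\by}P(\cB(\by))\le e^{-nE}\Big\}.
\end{equation}
No independence or stationarity is assumed.

Genuine readings are described by a compact convex set $\cG$ of distributions on $\cX\times\cY$. We assume that every distribution on $\cX$ is the $X$--marginal of some member of $\cG$. The set of distributions within $\ell_1$ distance $\zeta$ of $\cG$ is denoted by $\cG_\zeta$. There are two main examples.
\begin{itemize}
\item The {\it DMC model}, as in \cite{M18}: $\cG$ consists of all $Q_X\times P_{Y|X}$, for a given channel $P_{Y|X}$.
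\item The {\it worst--case model}, as in \cite{FRS}: $\cG=\{Q_{XY}:\bE_Qd(X,Y)\le D\}$.
\end{itemize}

A {\it system} consists of a randomized encoder, which maps $\bx$ to a pair $(S,W)$ in a finite set, and a decoder $\varphi(\by,w)$, with values in the key alphabet $\cS$. Any randomness needed by the decoder is part of $W$, and so the imposter sees it. The FR probability for a pair of readings is
\begin{equation}
\PFR(\bx,\by)=\Pr\{\varphi(\by,W)\ne S\,|\,\bX=\bx\}.
\end{equation}
The imposter knows the source $P$ and forges a reading $\tilde{\by}(W)$. Thus,
\begin{equation}
\PFA(P)=\max_{\tilde{\by}(\cdot)}\Pr\{\varphi(\tilde{\by}(W),W)=S\},\qquad\bX\sim P.
\end{equation}
Finally, $\Delta(P)$ denotes the total variation distance between $P_{SW}$ and the product of the uniform distribution on $\cS$ with $P_W$. This is the usual security measure of fuzzy extractors. Clearly, $\PFA(P)\le1/|\cS|+\Delta(P)$.

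\subsection*{B. Preliminaries}

{\bf The conditional rate--distortion function.}
For a pair $(X,Z)$ with finite alphabets, let
\[
R_{X|Z}(D)=\min\{I(X;\hat Y|Z):~\bE d(X,\hat Y)\le D\},
\]
where $\hat Y$ takes values in $\cY$. This depends only on the law $\nu$ of the posterior $Q_{X|Z}(\cdot|Z)$. By Lagrange duality, it equals
\begin{equation}\label{dual}
R_\nu(D)=\max_{\beta\ge0}\left\{\int f_\beta(\pi)\,\nu({\rm d}\pi)-\beta D\right\},\qquad
f_\beta(\pi)=\min_{Q_{\hat Y|X}}\big[I(X;\hat Y)+\beta\bE d(X,\hat Y)\big],
\end{equation}
where $X\sim\pi$ in the definition of $f_\beta$. We use (\ref{dual}) as a definition for any Borel probability measure $\nu$ on the simplex, and we write $\bar\nu=\int\pi\,\nu({\rm d}\pi)$. The function $f_\beta(\pi)$ is jointly continuous, with values in $[0,\ln|\cX|]$. Hence $\beta$ may be restricted to $[0,(\ln|\cX|)/D]$, and $R_\nu(D)$ is weakly continuous in $\nu$.

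We need two standard facts from the method of types \cite[Chaps.\ 2 and 9]{CK11}. They hold for fixed alphabets, uniformly in $\bz$ and in the joint type $Q_{XZ}$.
\begin{itemize}
\item[(T1)] Every ball contains at most a fraction $e^{-n[R_{X|Z}(D)-o(1)]}$ of $\cT(Q_{X|Z}|\bz)$.
\item[(T2)] $\cT(Q_{X|Z}|\bz)$ can be covered by $e^{n[R_{X|Z}(D)+o(1)]}$ balls.
\end{itemize}

\noindent{\bf Less noisy channels.}
Given $Q_X$, $Q_{Y|X}$ and $Q_{Z|X}$, we write $Z\succeq Y$ if the channel to $Z$ is less noisy \cite{KM77} than the channel to $Y$, when the inputs are restricted to the support of $Q_X$. That is, $I(V;Z)\ge I(V;Y)$ for every Markov chain $V-X-(Y,Z)$ with these channels and with any input distribution on that support. This order is inherited by the $n$--fold product channels \cite{KM77}, \cite{PW17}. It also implies that, for any two input distributions, the $\chi^2$--divergence between the output distributions is at least as large for $Z$ as for $Y$ \cite[Theorem 1]{MP18}. Now,
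\[
\bE[P(s|\bZ)^2]=P(s)^2\big[1+\chi^2(P_{\bZ|S=s}\|P_{\bZ})\big].
\]
Consequently, for every $n$ and every chain $S-\bX-(\bY,\bZ)$ with these product channels and with input letters in the support of $Q_X$,
\begin{equation}\label{collision}
\bE[P(s|\bZ)^2]\ge\bE[P(s|\bY)^2]\qquad\mbox{for every }s.
\end{equation}

\noindent{\bf Hashing and concentration.}
By a {\it hash function} we mean an independently drawn member of a 2--universal family.
\begin{itemize}
\item[(H1)] Let $(V_t,Y_t)$, $t\le m$, be i.i.d.\ with $H(V|Y)\le R$, and let $V^m$ be hashed into at least $e^{m(R+\delta)}$ bins. Then minimum conditional entropy decoding recovers $V^m$ from $Y^m$ and the bin, with error probability exponentially small in $m$. The bound depends only on $\delta>0$ and the alphabets \cite{CK11}.
\item[(H2)] Let $\cA$ be an event such that $\Pr\{\hat V(W')=V,~\cA\}\le\gamma$ for every guessing rule $\hat V$. Let $S=g(V)$ for a hash function $g$, and let $W=(W',g)$. Then $\Delta\le\Pr\{\cA^c\}+\frac12\sqrt{\gamma|\cS|}$. This is the leftover hash lemma \cite[Lemma 2.4]{DORS08}, applied conditionally on $\cA$.
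\end{itemize}
We also use McDiarmid's inequality \cite{McD89}. Suppose that a function of $N$ independent variables changes by at most $L$ when one variable is changed. Then each of its two tails, at distance $t$ from the mean, has probability at most $\exp\{-2t^2/(NL^2)\}$.

\subsection*{C. Objectives}

The main objective is to find the values of $E$ for which one system has positive FR and FA exponents throughout $\cP_n(E)$. The system may depend on $(d,D,\cG,E)$, but not on $P$. The second objective is to evaluate the answer for the Hamming distance. The third is to find how fast the optimal key rate grows once the threshold is crossed. We do not determine the optimal values of the two exponents.

\section*{IV. The Threshold for General Alphabets}

Define
\begin{equation}\label{estar}
E^*=\sup\big\{R_{X|Z}(D):~Q_{XY}\in\cG,~~Z\succeq Y\big\},
\end{equation}
where the supremum is also over all channels $Q_{Z|X}$ with finite output alphabets.

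\begin{theorem}\label{main}
In the setting of Section III.A, the following hold.

\noindent(a) Let $E>E^*$ and $H_0>0$. There are $c,\zeta>0$ and, for every large $n$, a system with $|\cS|\ge e^{nc}$, such that
\[
\PFR(\bx,\by)\le e^{-nc}\qquad\mbox{whenever }\hat P_{\bx\by}\in\cG_\zeta,
\]
and such that for every $P\in\cP_n(E)$,
\[
\PFA(P)\le2e^{-nc},\qquad\Delta(P)\le e^{-nc},\qquad I(\bX;W)\le nH_0.
\]
(b) Let $E<E^*$. There are $Q_{XY}\in\cG$ and $c>0$ such that, for every large $n$, every system satisfies
\[
\max_{P\in\cP_n(E)}\PFA(P)\ge(1-\bar P_{\rm FR})^2-e^{-nc},
\]
where $\bar P_{\rm FR}$ is the average of $\PFR(\bx,\by)$ under $Q_{XY}^n$.
\end{theorem}

We make a few comments before giving the proof.

\medskip\noindent{\bf Interpretation.}
Suppose that the imposter holds a sequence $\bz$ which is less noisy than the user's reading. The posterior of $\bX$ given $\bz$ is then a source that cannot be protected without knowledge of $\bz$. Its matcher exponent is $R_{X|Z}(D)$, and this may well be positive. The theorem says that these conditionally memoryless examples determine the threshold. Sources with memory do not raise it.

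\medskip\noindent{\bf The two noise models.}
In the DMC model, for every $\bx$, the event $\hat P_{\bx\bY}\notin\cG_\zeta$ has exponentially small probability. So part (a) gives a positive FR exponent to every user. In the worst--case model, the distribution in part (b) can be chosen with $\bE d(X,Y)<D$, so that part (b) applies to systems that tolerate distance exactly $nD$. To see this, with a small probability let $Z$ reveal $X$, with a flag, and let $Y$ be a letter at distance zero from $X$. This preserves $Z\succeq Y$, and it changes $R_{X|Z}(D)$ arbitrarily little.

\medskip\noindent{\bf Privacy leakage.}
Since $H_0$ is arbitrary, a privacy leakage constraint as in \cite[Section VI]{M18}, with any positive rate, does not move the threshold.

\subsection*{A. Proof of the Converse Part}

Choose $Q_{XY}\in\cG$ and $Z\succeq Y$ with $R_{X|Z}(D)>E$. Draw $(\bX,\bY,\bZ)$ i.i.d.\ and apply the encoder to $\bX$. Let $\cS_w$ be the range of $\varphi(\cdot,w)$. An imposter who sees $(\bZ,W)$ can force the decoder to output the most likely key in $\cS_W$. We apply (\ref{collision}) conditionally on $W=w$, which is legitimate because $(S,W)-\bX-(\bY,\bZ)$ is a Markov chain. The success probability of this imposter is then
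\begin{align*}
\bE\max_{s\in\cS_W}P(s|\bZ,W)&\ge\bE\sum_{s\in\cS_W}P(s|\bZ,W)^2
\ge\bE\sum_{s\in\cS_W}P(s|\bY,W)^2\\
&\ge\bE\big[P(\varphi(\bY,W)|\bY,W)^2\big]\ge(1-\bar P_{\rm FR})^2.
\end{align*}
Now condition on $\bZ=\bz$ and on the joint type of $(\bX,\bz)$. The imposter's rule becomes a function of $W$ alone, and $\bX$ becomes uniform on a conditional type class. By (T1) and continuity, this uniform distribution belongs to $\cP_n(E)$ whenever the joint type lies in a small fixed neighborhood of $Q_{XZ}$ and $n$ is large. The other joint types have exponentially small probability. Part (b) follows. $\Box$

\subsection*{B. Three Lemmas}

A {\it test} is a channel $T(u,v|x)$ from $\cX$ to a finite product alphabet. The encoder will publish $U$ and use $V$ as raw material for the key. Given a test, let $H_\nu(V|U,Z)=\int H_\pi(V|U)\,\nu({\rm d}\pi)$, where $X\sim\pi$ in the integrand. Let $H_Q(V|U,Y)$ be computed under $Q_{XY}\times T$. The first lemma says that finitely many tests handle all conditionally memoryless sources above the threshold.

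\begin{lemma}\label{tests}
Let $E'>E^*$. There are tests $T_1,\ldots,T_J$ with strictly positive entries, and constants $\delta,\zeta>0$, with the following property. Define the rate functions
\begin{equation}\label{ratefn}
R_j(Q_X)=\max\{H_Q(V|U,Y)\mbox{ under }T_j:~Q\in\cG_\zeta\mbox{ has $X$--marginal }Q_X\}.
\end{equation}
Then, for every $\nu$ with $R_\nu(D)\ge E'$, there is a $j$ such that under $T_j$,
\begin{equation}\label{margin}
H_\nu(V|U,Z)\ge R_j(\bar\nu)+4\delta.
\end{equation}
\end{lemma}

\noindent{\it Proof.}
Fix $\nu$ with $R_\nu(D)\ge E'$, and fix $Q\in\cG$ with $X$--marginal $\bar\nu$. We first find a test for which
\begin{equation}\label{advantage}
H_\nu(V|U,Z)-H_Q(V|U,Y)>0.
\end{equation}
Triangulate the simplex, and replace each $\pi$ by a random vertex of its cell, whose mean is $\pi$. This turns $\nu$ into a finitely supported law $\nu'$ with the same mean. If the triangulation is fine enough, then $R_{\nu'}(D)>E^*$. By (\ref{estar}), the side information $Z'$ described by $\nu'$ does not satisfy $Z'\succeq Y$. Hence there is a distribution $\tilde Q_{VX}$, with $\tilde Q_X\ll\bar\nu$, for which $I(V;Y)>I(V;Z')$.

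Choose $\kappa>0$ with $\kappa\tilde Q_X\le\bar\nu$. Given $x$ in the support of $\bar\nu$, with probability $\kappa\tilde Q_X(x)/\bar\nu(x)$ let $U=1$ and draw $V$ from $\tilde Q_{V|X}$. In all other cases, let $U=0$ and let $V$ be constant. For this test,
\[
H_{\nu'}(V|U,Z)-H_Q(V|U,Y)=\kappa\big[I_{\tilde Q}(V;Y)-I_{\tilde Q}(V;Z')\big]>0.
\]
Since $H_\pi(V|U)$ is concave in $\pi$, we have $H_\nu(V|U,Z)\ge H_{\nu'}(V|U,Z)$. This gives (\ref{advantage}).

Next, we remove the dependence on $Q$. The members of $\cG$ with marginal $\bar\nu$ form a compact convex set, on which the left side of (\ref{advantage}) is continuous and convex. By compactness, there are finitely many tests such that the maximum of the corresponding functions is positive throughout this set. By the minimax theorem, some convex combination of these functions is positive throughout the set too. This combination is realized by a single test, which selects one of the tests at random and appends its index to $U$. Mixing it with a small amount of the uniform distribution makes its entries positive and preserves (\ref{advantage}).

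For this test, (\ref{margin}) holds in a weak neighborhood of $\nu$ when $\delta$ and $\zeta$ are small. Otherwise, a sequence of violations with $\nu_l\to\nu$ and $\delta_l,\zeta_l\to0$ would give a limit point $Q\in\cG$, with marginal $\bar\nu$, that violates (\ref{advantage}). Finally, the set $\{\nu:R_\nu(D)\ge E'\}$ is weakly compact. Cover it by finitely many such neighborhoods, and take the smallest $\delta$ and $\zeta$. If the set is empty, any positive test will do. $\Box$

\medskip
Let $A_1,A_2,\ldots$ be i.i.d.\ uniform on $\{1,\ldots,n\}$ and independent of $\bX$, and let $O_t=(A_t,X_{A_t})$. The next lemma is a version of the pinning lemma \cite{Mon08}, \cite{RT12}.

\begin{lemma}\label{pin}
For every distribution $P'$ on $\cX^n$ and all positive integers $N$ and $K$, there is a distribution $Q$ such that $Q\le4|\cX|^{KN}P'$ pointwise, and
\begin{equation}\label{local}
\frac1n\sum_{i=1}^nI_Q(X_i;O^N)\le\frac{2\ln|\cX|}{K}.
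\end{equation}
\end{lemma}

\noindent{\it Proof.}
Let $\bX\sim P'$. By the chain rule,
\[
\sum_{l=0}^{K-1}\frac1n\sum_iI\big(X_i;O_{lN+1}^{(l+1)N}\,\big|\,O^{lN}\big)\le\ln|\cX|.
\]
Choose $l$ whose term is at most $(\ln|\cX|)/K$. This term is an average over the values $o$ of $O^{lN}$. With probability at least $1/2$, its value at $o$ is at most $(2\ln|\cX|)/K$. With probability at least $3/4$, the letters in $o$ have probability at least $\frac14|\cX|^{-KN}$, given the positions in $o$. Choose $o$ with both properties, and let $Q=P'(\cdot|O^{lN}=o)$. $\Box$

\medskip
The third lemma shows that a distribution with weak pairwise dependence has a ball as heavy as its marginals suggest.

\begin{lemma}\label{ball}
For every $\epsilon>0$, there are $\xi>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $Q$ be a distribution on $\cX^n$ with $n^{-2}\sum_{i,i'}I_Q(X_i;X_{i'})\le\xi$. Let $\nu$ be the empirical distribution of its marginals $\pi_1,\ldots,\pi_n$. Then
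\[
\max_{\by}Q(\cB(\by))\ge\tfrac12e^{-n[R_\nu(D)+\epsilon]}.
\]
\end{lemma}

\noindent{\it Proof.}
Take channels from $\cX$ to $\cY$, one for each $\pi_i$, that attain $R_\nu(D)$. Mix each of them with a zero--distortion channel, with weight $\kappa$, and with the uniform distribution, with weight $\kappa^2$. Call the result $\Gamma_i$, and let $q_i$ be its output distribution under $\pi_i$. For a small $\kappa$, independent of $\nu$, the average distortion is at most $D-\kappa D/2$. By uniform continuity, we may also assume that the average mutual information is at most $R_\nu(D)+\epsilon/2$.

Draw $\bX\sim Q$, and pass each $X_i$ independently through $\Gamma_i$ to obtain $\hat Y_i$. Consider
\[
\frac1n\sum_id(X_i,\hat Y_i)\qquad\mbox{and}\qquad\frac1n\sum_i\ln\frac{\Gamma_i(\hat Y_i|X_i)}{q_i(\hat Y_i)}.
\]
Since $\Gamma_i\ge\kappa^2/|\cY|$, all terms are bounded in absolute value by a constant $L$. By Pinsker's inequality, the covariance of the terms $i\ne i'$ of either sum is at most $L^2\sqrt{2I(X_i;X_{i'})}$. Thus each average has variance at most $L^2(\sqrt{2\xi}+1/n)$. For small $\xi$ and large $n$, Chebyshev's inequality shows that with probability at least $1/2$, the first average is at most $D$ and the second is at most $R_\nu(D)+\epsilon$. Changing the measure on this event, we get
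\[
\sum_{\by}\prod_iq_i(y_i)\cdot Q(\cB(\by))\ge\tfrac12e^{-n[R_\nu(D)+\epsilon]}.\qquad\Box
\]

\subsection*{C. Proof of the Direct Part}

Let $\epsilon=(E-E^*)/5$. Apply Lemma \ref{tests} with $E'=E-4\epsilon$, and let $\tau\in(0,1)$ be a lower bound on all entries of the tests. Take $\xi\le\delta/2$ as in Lemma \ref{ball}, and let $K=\lceil(2\ln|\cX|)/\xi\rceil$. Choose $\alpha>0$ such that
\begin{equation}\label{alpha}
KJ\alpha\ln|\cX|\le\min\{\epsilon,H_0/2\},
\end{equation}
and put $m=\lfloor\alpha n\rfloor$ and $N=Jm$.

\medskip\noindent{\bf The encoder.}
Given $\bx$, draw the positions $A_1,\ldots,A_N$, and divide the indices $t=1,\ldots,N$ into $J$ blocks of length $m$. For $t$ in block $j$, draw $(U_t,V_t)$ from $T_j(\cdot,\cdot|x_{A_t})$, independently for different $t$. Let $\bV_j$ be the $j$--th block of $V^N$. For each $j$ and each type $Q_X$, draw a hash function $g_{j,Q_X}$ with $\lceil e^{m[R_j(Q_X)+\delta]}\rceil$ bins. Let
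\[
W'=\Big(\hat P_{\bx},~A^N,~U^N,~\{g_{j,Q_X}\},~\big(g_{j,\hat P_{\bx}}(\bV_j)\big)_{j=1}^J\Big).
\]
The key is $S=g(V^N)$ for one more hash function $g$, and the helper message is $W=(W',g)$.

\medskip\noindent{\bf False rejects and leakage.}
Fix $(\bx,\by)$ with $\hat P_{\bx\by}\in\cG_\zeta$. In block $j$, the quadruples $(x_{A_t},y_{A_t},U_t,V_t)$ are i.i.d.\ with distribution $\hat P_{\bx\by}\times T_j$. By (\ref{ratefn}), this distribution has $H(V|U,Y)\le R_j(\hat P_{\bx})$. So by (H1), the decoder recovers all $J$ blocks, and hence $S$, with exponentially small error probability. Also, $W$ depends on $\bX$ only through its type and $O^N$. Therefore, for large $n$,
\[
I(\bX;W)\le|\cX|\ln(n+1)+N\ln|\cX|\le nH_0.
\]

\noindent{\bf Almost every sequence is protected by some test.}
Fix $P\in\cP_n(E)$. Let $C_j$ consist of $A^N$, $U^N$ and all the blocks $\bV_{j'}$ with $j'\ne j$. Let $P(\bv_j|c_j)$ be the conditional distribution induced by $\bX\sim P$, and define
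\begin{align}
\ell_j(\bx)&=\bE\big[-\ln P(\bV_j|C_j)\,\big|\,\bX=\bx\big],\nonumber\\
\cF&=\big\{\bx:~\ell_j(\bx)\le m[R_j(\hat P_{\bx})+3\delta]\mbox{ for all }j\big\}.\label{bad}
\end{align}
We claim that for large $n$ and every type $Q_X$,
\begin{equation}\label{claim}
P\big(\cF\cap\cT(Q_X)\big)<e^{-n\epsilon}.
\end{equation}

Suppose not. Apply Lemma \ref{pin} to $P$ conditioned on $\cF\cap\cT(Q_X)$. The resulting distribution $Q$ is supported on this set, and by (\ref{alpha}), $Q\le4e^{2n\epsilon}P$. Let $\nu$ be the empirical distribution of the marginals of $Q$. Then $\bar\nu=Q_X$. Since $I(X_i;O_1)=\frac1n\sum_{i'}I(X_i;X_{i'})$, eq.\ (\ref{local}) allows us to apply Lemma \ref{ball}, which gives
\[
\tfrac12e^{-n[R_\nu(D)+\epsilon]}\le\max_{\by}Q(\cB(\by))\le4e^{-n(E-2\epsilon)}.
\]
Thus $R_\nu(D)\ge E'$ for large $n$, and (\ref{margin}) holds for some $j$.

Now run the encoder on $\bX\sim Q$. For $t$ in block $j$, let $\Theta_t$ denote all the triples $(A_{t'},U_{t'},V_{t'})$ with $t'\ne t$. By data processing and (\ref{local}),
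\[
I_Q(V_t;\Theta_t|U_t,A_t)\le I_Q(U_t,V_t;\Theta_t|A_t)\le\frac1n\sum_iI_Q(X_i;O^{N-1})\le\xi.
\]
Moreover, $H_Q(V_t|U_t,A_t)=H_\nu(V|U,Z)$. Since a cross--entropy is at least the corresponding entropy,
\begin{align*}
\bE_Q\ell_j(\bX)&\ge H_Q(\bV_j|C_j)\ge\sum_{t\in\mbox{\scriptsize block }j}H_Q(V_t|U_t,A_t,\Theta_t)\\
&\ge m[H_\nu(V|U,Z)-\xi]>m[R_j(Q_X)+3\delta].
\end{align*}
This is impossible, because $Q$ is supported on $\cF\cap\cT(Q_X)$. The claim (\ref{claim}) follows, and so $P(\cF)$ is exponentially small.

\medskip\noindent{\bf False accepts.}
We return to $\bX\sim P$. Given $\bX=\bx$, the $N$ triples $(A_t,U_t,V_t)$ are independent. The quantity $P(\bv_j|c_j)$ is a ratio of two $P$--averages of products. Each product has one factor for each $t$, and every factor lies in $[\tau,1]$. Changing one triple therefore changes $\ln P(\bv_j|c_j)$ by at most $2\ln(1/\tau)$. By McDiarmid's inequality,
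\[
\Pr\big\{-\ln P(\bV_j|C_j)\le\ell_j(\bx)-m\delta\,\big|\,\bX=\bx\big\}\le\exp\left\{-\frac{m\delta^2}{2J\ln^2\tau}\right\}.
\]
For $\bx\notin\cF$, use this with an index $j$ that violates the inequality in (\ref{bad}). It follows that, except with exponentially small probability, one of the events
\[
\cA_{j,Q_X}=\big\{\hat P_{\bX}=Q_X,~~P(\bV_j|C_j)\le e^{-m[R_j(Q_X)+2\delta]}\big\}
\]
occurs.

Consider any rule for guessing $V^N$ from $W'$. Fix $j$, the type $Q_X$, the hash functions and the value of $C_j$. Then $W'$ is determined by the bin of $\bV_j$, so the guess of $\bV_j$ has at most $2e^{m[R_j(Q_X)+\delta]}$ possible values. Hence the probability that the guess is correct and $\cA_{j,Q_X}$ occurs is at most $2e^{-m\delta}$. There are only polynomially many pairs $(j,Q_X)$. Thus every rule succeeds with probability at most $e^{-3nc}$, for some $c>0$ that does not depend on $P$. Decrease $c$, if necessary, so that the FR bound holds too, and take $|\cS|=\lceil e^{nc}\rceil$. Then (H2) gives $\Delta(P)\le e^{-nc}$, and hence $\PFA(P)\le2e^{-nc}$. This proves Theorem \ref{main}. $\Box$

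\section*{V. The Threshold for the Hamming Distance}

From now on, $\cX=\cY$, $d$ is the Hamming distance, and $D=p$.

\begin{theorem}\label{hamming}
(a) Let $|\cX|=2$ and $0<p<1/2$. In the worst--case model, and also in the DMC model with a binary symmetric channel (BSC) of crossover probability $p$,
\[
E^*=4p(1-p)\left[\ln2-h\left(\frac1{4-4p}\right)\right].
\]
(b) For every finite alphabet and every $0<p<1$, in the worst--case model, $E^*<6$ nats.
\end{theorem}

\noindent{\bf Example.}
The table compares, in bits per symbol, the binary threshold with the requirement of fixed--rate binning and with the largest exponent that any binary source can have.
\begin{center}
\begin{tabular}{l|cccc}
$p$&0.05&0.10&0.20&0.30\\\hline
threshold, $E^*$&0.032&0.053&0.067&0.050\\
required by binning, $h(p)$&0.286&0.469&0.722&0.881\\
largest possible $E$&0.714&0.531&0.278&0.119
\end{tabular}
\end{center}
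In the last two columns, the binning guarantee covers no nonempty class $\cP_n(E)$. Theorem \ref{main} covers all values of $E$ between the first row and the third.

\medskip\noindent{\bf Large alphabets.}
For $p<1-1/|\cX|$, the binning guarantee requires $E>h(p)+p\ln(|\cX|-1)$, which grows without bound with the alphabet size. Part (b) shows that a fixed number of nats per symbol suffices. The constant 6 has not been optimized.

\medskip
To prove part (a), we take $\cX=\{-1,+1\}$ and describe a distribution by its mean $b\in[-1,1]$. Let
\[
\psi(b)=\ln2-h\left(\frac{1-b}2\right)=\sum_{l\ge1}\frac{b^{2l}}{2l(2l-1)}.
\]
The series shows that $\psi(b)\ge b^2/2$ and $\psi(\rho b)\le b^2\psi(\rho)$. We write BSC$_\rho$ for the BSC with crossover probability $(1-\rho)/2$, where $0\le\rho\le1$. If its input $X$ has mean $b$ and its output is $V$, then
\begin{equation}\label{infovar}
I(X;V)=\psi(\rho)-\psi(\rho b)\ge\psi(\rho)(1-b^2).
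\end{equation}
Put $\lambda=1-2p$ and $k_0=1-\lambda^2=4p(1-p)$, and note that $2p<k_0<\min\{4p,1\}$. For $2p<k\le1$, define
\begin{equation}
\mu_k=1-\frac{2p}k,\qquad r(k)=k\psi(\mu_k),\qquad\Phi_k(b)=\psi(\lambda b)-(1-k)\psi(b).
\end{equation}
The function $r(k)$ is $R_{X|Z}(p)$ for a uniform $X$ and an erasure channel with erasure probability $k$. It is increasing, since $r'(k)=\ln(1+\mu_k)$. Part (a) states that $E^*=r(k_0)$. As $\mu_{k_0}\le1/2$, this value is at most $4\psi(\frac12)\,p(1-2p)^2/(1-p)$, which is less than $0.07$ bit.

The next lemma says that erasures are extremal among all side information with a given mean square error. Only the case $\rho=0$ is needed in this section.

\begin{lemma}\label{extremal}
Let $2p<k\le\min\{4p,1\}$, and let $\bE[{\rm Var}(X|Z)]\le k$. Let $V$ be the output of a BSC$_\rho$ with input $X$, with noise independent of $(X,Z)$, where
\begin{equation}\label{smallrho}
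\psi(\rho)\le\min\left\{\frac{\mu_k^2}{66},~\frac12\left(\frac12-\mu_k\right)^2\right\}.
\end{equation}
Then $R_{X|Z,V}(p)\le r(k)-k\psi(\rho)$. In particular, $R_{X|Z}(p)\le r(k)$.
\end{lemma}

\noindent{\it Proof.}
Let $B=\bE[X|Z]$ and $B'=\bE[X|Z,V]$, so that $\bE(1-B^2)\le k$. By (\ref{dual}), we must show that
\[
\Lambda(\beta)=\bE f_\beta(B')-\beta p
\]
is at most $r(k)-k\psi(\rho)$ for every $\beta\ge0$. Put $\mu=\tanh(\beta/2)$ and $a=(1-|b|)/2$. The binary rate--distortion function gives
\begin{equation}\label{fbeta}
f_\beta(b)=\min_{0\le t\le a}[h(a)-h(t)+\beta t]=
\begin{cases}\ln(1+\mu)-\psi(b),&|b|\le\mu,\\ \beta(1-|b|)/2,&|b|\ge\mu.\end{cases}
\end{equation}
This function is concave in $b$, so $\bE[f_\beta(B')|Z]\le f_\beta(B)$. Also, with $D(\cdot\|\cdot)$ denoting the binary divergence, a direct calculation and Pinsker's inequality give
\begin{equation}\label{gap}
k\ln(1+\mu)-\beta p=r(k)-kD\left(\frac pk\,\Big\|\,\frac{1-\mu}2\right)\le r(k)-\frac k2(\mu-\mu_k)^2.
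\end{equation}

{\it Case 1: $\mu\ge1/2$, that is, $\beta\ge\ln3$.}
In (\ref{fbeta}), choose $t=a(1-a)=(1-b^2)/4$. For $a>0$,
\[
\frac{h(a)-h(t)}t=\omega(a)+\omega(1-a)-\omega(t),\qquad
\omega(x)=-\frac{(1-x)\ln(1-x)}x=1-\sum_{l\ge1}\frac{x^l}{l(l+1)}.
\]
The function $\omega$ is concave and decreasing. Hence this ratio is largest at $a=1/2$, where it equals $4\psi(1/2)$. It follows that $f_\beta(b)\le(1-b^2)[\psi(1/2)+\beta/4]$. Since $k\le4p$,
\[
\Lambda(\beta)\le k\psi(1/2)+(k/4-p)\ln3=k\ln(3/2)-p\ln3.
\]
By (\ref{gap}) at $\mu=1/2$ and by (\ref{smallrho}), this is at most $r(k)-k\psi(\rho)$.

For the remaining cases, we note that if $\mu\le1/2$, then
\begin{equation}\label{quad}
f_\beta(b)\le\left[\ln(1+\mu)-\frac4{45}\min\{b^2,\mu^2\}\right](1-b^2).
\end{equation}
For $|b|\le\mu$, this follows from $\psi(b)\ge b^2/2$ and $\frac12-\ln\frac32>\frac4{45}$. It extends to $|b|\ge\mu$, because there $f_\beta(b)/(1-b^2)=\beta/[2(1+|b|)]$ is non--increasing in $|b|$.

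{\it Case 2: $\mu\le1/2$ and $\mu^2<45\psi(\rho)$.}
By (\ref{quad}), $\Lambda(\beta)\le k\ln(1+\mu)-\beta p$. By (\ref{smallrho}),
\[
\mu_k-\mu\ge(\sqrt{66}-\sqrt{45})\sqrt{\psi(\rho)}\ge\sqrt{2\psi(\rho)}.
\]
The required bound now follows from (\ref{gap}).

{\it Case 3: $\mu\le1/2$ and $\mu^2\ge45\psi(\rho)$.}
We claim that
\begin{equation}\label{drop}
\bE[f_\beta(B')|Z]\le[\ln(1+\mu)-\psi(\rho)](1-B^2).
\end{equation}
If $|B|\ge\mu/2$, this follows from concavity and (\ref{quad}). Otherwise, since $\rho\le\mu/2$, both possible values of $B'$, namely $(B\pm\rho)/(1\pm B\rho)$, lie in $[-\mu,\mu]$. By (\ref{fbeta}), the left side of (\ref{drop}) then equals $f_\beta(B)-[\psi(\rho)-\psi(\rho B)]$, and the claim follows from (\ref{infovar}) and (\ref{quad}). The coefficient in (\ref{drop}) is non--negative. Taking expectations and using (\ref{gap}) completes the proof. $\Box$

\medskip\noindent{\it Proof of Theorem \ref{hamming}(a).}
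Suppose that $\Pr\{X\ne Y\}\le p$ and $Z\succeq Y$. Apply (\ref{collision}) with $n=1$ and $S=X$, and sum over the two letters. Since $\bE[XY]\ge\lambda$, we get
\[
\bE[{\rm Var}(X|Z)]\le\bE[{\rm Var}(X|Y)]\le\bE(X-\lambda Y)^2\le1-\lambda^2=k_0.
\]
By Lemma \ref{extremal}, $E^*\le r(k_0)$ in both models.

For the reverse inequality, we use the example of \cite{HR05}, \cite{FRS}. Let $Y$ be the output of a BSC$_\lambda$, and let $Z$ be the output of an erasure channel with erasure probability $k$. For any chain $V-X-(Y,Z)$,
\begin{equation}\label{difference}
I(V;Y)-I(V;Z)=\bE\Phi_k(\bE[X|V])-\Phi_k(\bE X),
\end{equation}
and
\begin{equation}\label{second}
\Phi_k''(b)=\frac{k-k_0-k\lambda^2b^2}{(1-b^2)(1-\lambda^2b^2)}.
\end{equation}
Thus $\Phi_{k_0}$ is concave, and $Z\succeq Y$ for $k=k_0$. A uniform $X$ gives $E^*\ge r(k_0)$. $\Box$

\medskip\noindent{\it Proof of Theorem \ref{hamming}(b).}
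Let $Z\succeq Y$ and $q=\Pr\{X=Y\}\ge1-p$. For $0<t<1$, let $U$ be a random subset of $\cX$ that contains $X$, and contains every other letter independently with probability $t$. Apply (\ref{collision}) conditionally on $U$, and then the Cauchy--Schwarz inequality. This gives
\[
\bE P(X|Z,U)=\bE\sum_xP(x|Z,U)^2\ge\bE\sum_xP(x|Y,U)^2\ge\frac{q^2}{\Pr\{Y\in U\}}\ge\frac{q^2}{q+t}\ge1-p-t.
\]
Order the letters by decreasing probability given $Z$, and let $L$ be the rank of $X$. The posterior given $(Z,U)$ is the posterior given $Z$, conditioned on the set $U$. So $P(X|Z,U)\le1/(1+M)$, where $M$ counts the letters of $U$ that precede $X$. Given $L$, the variable $M$ is binomial with parameters $(L-1,t)$, and $\bE[1/(1+M)|L]\le1/(Lt)$. Therefore,
\[
\bE\min\{1,1/(Lt)\}\ge1-p-t.
\]
Taking $t=u^{-1/2}$, we obtain $\Pr\{L\ge u\}\le p+2u^{-1/2}$ for every $u>1$.

Define $L'$ by resetting $L$ to 1 on an event of probability $p$ on which $L$ is largest, with randomization if needed. Then $\Pr\{L'\ge u\}\le2u^{-1/2}$, and integration gives $\bE\ln L'\le2+\ln4$. The letter of rank $L'$ differs from $X$ with probability at most $p$. Hence
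\[
R_{X|Z}(p)\le H(L')\le\frac54\,\bE\ln L'+\ln\sum_{l\ge1}l^{-5/4}\le\frac54(2+\ln4)+\ln5<5.9.\qquad\Box
\]

\section*{VI. The Optimal Key Rate Near the Binary Threshold}

We continue with binary signals. A key rate $R$ is {\it achievable} if there is a sequence of systems, with $|\cS|=\lceil e^{nR}\rceil$, such that
\[
\max_{(\bx,\by):\,d(\bx,\by)\le np}\PFR(\bx,\by)\to0\qquad\mbox{and}\qquad\max_{P\in\cP_n(E)}\Delta(P)\to0.
\]
Let $C(E)$ be the supremum of the achievable rates.

\begin{theorem}\label{rate}
Let $0<p<1/2$ and $0<E<\ln2-h(p)$, and let $k\in(2p,1)$ solve $r(k)=E$. Then
\begin{equation}\label{capacity}
C(E)\le\max_{0\le\rho\le1}\big[\psi((1-2p)\rho)-(1-k)\psi(\rho)\big].
\end{equation}
There is an $E_1>E^*$, depending on $p$, such that equality holds for all $E\le E_1$.
\end{theorem}

\noindent{\bf Behavior at the threshold.}
The right side of (\ref{capacity}) vanishes exactly when $E\le E^*$. Expanding $\psi$ to the fourth order, we find that as $E\downarrow E^*$,
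\[
C(E)=\frac{3+o(1)}{16p(1-p)(1-2p)^2\ln^2\frac{3-4p}{2-2p}}\,(E-E^*)^2.
\]
The interval $(E^*,E_1]$ given by our proof is short. Beyond it, we do not determine $C(E)$.

\medskip\noindent{\bf The optimal system.}
The encoder adds independent noise to the whole signal, with crossover probability close to $1/2$, and then applies fixed--rate binning and hashing to the result. The decoder recovers the noisy signal rather than the biometric itself.

\medskip\noindent{\it Proof of Theorem \ref{rate}: converse part.}
Let $R$ be achievable, and take $0<p'<p$ and $k<k'<1$. Let $\bX$ be uniform. Let $\bY$ be the output of a BSC with crossover probability $p'$, and let $\bZ$ be the output of an erasure channel with erasure probability $k'$. With probability tending to one, $d(\bX,\bY)\le np$, and the fraction $\kappa$ of erasures is at least $k$. Given such a $\bz$, the source is uniform on a subcube. By the Chernoff bound, it gives every ball probability at most $e^{-nr(\kappa)}\le e^{-nE}$. So the FR probability tends to zero, and $H(S|W,\bZ)\ge nR-o(n)$.

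The one--way secret key capacity theorem \cite[Theorem 1]{AC93} now gives
\[
R\le\max_{U-V-X-(Y,Z)}\big[I(V;Y|U)-I(V;Z|U)\big].
\]
The evaluation of this maximum is a known calculation (cf.\ \cite{HR05}, \cite{OU13}), which we include. Let $\Phi$ denote $\Phi_{k'}$ with $p$ replaced by $p'$. By (\ref{difference}), the expression being maximized is $\bE\Phi(\bE[X|U,V])-\bE\Phi(\bE[X|U])$. The function $\Phi$ is even, and $\Phi(0)=0$. By (\ref{second}), on $[0,1]$ it is convex on an initial, possibly empty, interval, and concave afterwards. So it increases up to a maximizer $\rho^*\ge0$, and it is concave and decreasing beyond $\rho^*$. Replace $\Phi$ by the constant $\Phi(\rho^*)$ on $[-\rho^*,\rho^*]$. The result is a concave function that lies between $\Phi$ and $\Phi+\Phi(\rho^*)$. Jensen's inequality gives $R\le\Phi(\rho^*)$. Letting $p'\uparrow p$ and $k'\downarrow k$ proves (\ref{capacity}).

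\medskip\noindent{\it Proof of Theorem \ref{rate}: direct part.}
Only $k>k_0$ needs proof. We have $\Phi_{k_0}(\rho)<0$ for $\rho>0$, so the maximizer $\rho>0$ of $\Phi_k$ tends to zero as $k\downarrow k_0$. Also, $0<\mu_{k_0}<1/2$. We may therefore choose $E_1>E^*$ such that for $E^*<E\le E_1$, we have $k<\min\{4p,1\}$, and (\ref{smallrho}) holds strictly for this $\rho$. Take $k_1<k_2<k$, both close enough to $k$ that Lemma \ref{extremal} applies with $k_2$ and $\rho$. Take $\epsilon>0$ with $3\epsilon<E-r(k_2)$.

The encoder passes $\bx$ through a BSC$_\rho$ to obtain $\bV$. It publishes a hash function and the hash of $\bV$ into $\lceil e^{n[\ln2-\psi(\lambda\rho)+\epsilon]}\rceil$ bins. The key is a second hash of $\bV$. If $d(\bx,\by)\le np$, then $d(\bV,\by)$ is a sum of independent bits, with mean at most $n(1-\lambda\rho)/2$. By Hoeffding's inequality and the union bound, the member of the bin nearest to $\by$ is $\bV$, except with exponentially small probability.

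For secrecy, fix $P\in\cP_n(E)$, and let $P_{\bV}$ be the induced distribution of $\bV$. Define
\[
\ell(\bx)=\bE[-\ln P_{\bV}(\bV)|\bX=\bx],\qquad
\cF=\big\{\bx:~\ell(\bx)\le n[\ln2-(1-k_1)\psi(\rho)]\big\}.
\]
Changing one letter of $\bv$ changes each of $\ln P_{\bV}(\bv)$ and $\ln P(\bv|\bx)$ by at most $\ln\frac{1+\rho}{1-\rho}$. So McDiarmid's inequality applies to both, given $\bX=\bx$.

We claim that $P(\cF)<e^{-n\epsilon}$ for large $n$. Suppose not, and let $\bX\sim Q=P(\cdot|\cF)$. Since $H_Q(\bV)\le\bE_Q\ell(\bX)$,
\begin{equation}\label{lowinfo}
I_Q(\bX;\bV)\le nk_1\psi(\rho).
\end{equation}

We first turn (\ref{lowinfo}) into a good estimator of $\bX$. Let $\gamma_i(t)$ be the average of $I_Q(X_i;V_i|V_{\cal J})$ over a random set $\cal J$ that contains each index $i'\ne i$ independently with probability $t$. This conditional mutual information equals $H_Q(V_i|V_{\cal J})$ minus a constant. So $\gamma_i$ is non--increasing, and it is non--negative. Apply the chain rule in the order given by i.i.d.\ uniform times in $[0,1]$. For any integer $K\ge2$, we get
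\[
I_Q(\bX;\bV)=\sum_i\int_0^1\gamma_i(t)\,{\rm d}t\ge\left(1-\frac1K\right)\sum_i\gamma_i\left(1-\frac1K\right).
\]
If the indices are assigned independently and uniformly to $K$ groups, the set of indices outside the group of $i$ is distributed like $\cal J$ with $t=1-1/K$. Let $B_i$ be the conditional mean of $X_i$ given the letters of $\bV$ outside the group of $i$. By (\ref{infovar}) and (\ref{lowinfo}), there is a fixed assignment for which
\[
\frac1n\sum_i\bE(X_i-B_i)^2\le\frac{k_1K}{K-1}.
\]
Let $Z_i$ be $B_i$ rounded to the nearest multiple of $1/K$. Rounding adds at most $K^{-2}$ to the mean square error. Fix $K$ so large that $\frac1n\sum_i\bE(X_i-Z_i)^2\le(k_1+k_2)/2$. Note that $\bZ$ is a function of $\bV$, with a fixed finite alphabet.

Consider the following three events.
\begin{itemize}
\item[(i)] $\frac1n\sum_i(X_i-Z_i)^2\le k_2$.
\item[(ii)] The joint type of $(\bX,\bZ,\bV)$ is within $\ell_1$ distance $n^{-1/3}$ of $\hat P_{\bX\bZ}\times\mbox{BSC}_\rho$, where the channel acts on $X$.
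\item[(iii)] $\ln[P(\bV|\bX)/P_{\bV}(\bV)]\le n[k_1\psi(\rho)+\epsilon]$.
\end{itemize}
By Markov's inequality, (i) has probability at least $c_0=(k_2-k_1)/(2k_2)$. The noise letters within one group are independent of all the pairs $(X_i,Z_i)$ of that group. Applying Hoeffding's inequality to each group, we see that the probability of (ii) tends to one. The probability of (iii) tends to one by McDiarmid's inequality, since $\bX\in\cF$.

Let $\cC(\bv)$ be the set of $\bx$ for which (i) and (ii) hold when $\bV=\bv$. Changing the measure on the event (iii), we obtain, for large $n$,
\[
\sum_{\bv}P_{\bV}(\bv)Q(\cC(\bv))\ge\frac{c_0}2e^{-n[k_1\psi(\rho)+\epsilon]}.
\]
Each $\cC(\bv)$ is a union of polynomially many conditional type classes given $(\bz,\bv)$. By (i), (ii), Lemma \ref{extremal} and uniform continuity, each of these types has
\[
R_{X|Z,V}(p)\le r(k_2)-k_2\psi(\rho)+o(1).
\]
So by (T2), $\cC(\bv)$ is covered by $e^{n[r(k_2)-k_2\psi(\rho)+o(1)]}$ balls. Some ball thus has $Q$--probability at least $e^{-n[r(k_2)+\epsilon+o(1)]}$, and its $P$--probability is at least $e^{-n[r(k_2)+2\epsilon+o(1)]}>e^{-nE}$. This contradicts $P\in\cP_n(E)$, and the claim follows.

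We return to $\bX\sim P$. By the claim and McDiarmid's inequality, the event
\[
\cA=\big\{P_{\bV}(\bV)\le e^{-n[\ln2-(1-k_1)\psi(\rho)-\epsilon]}\big\}
\]
fails with exponentially small probability. Multiplying this bound on $P_{\bV}$ by the number of bins, we see that any guess of $\bV$ from its bin is correct, jointly with $\cA$, with probability at most $2e^{-n[\Phi_{k_1}(\rho)-2\epsilon]}$. By (H2), the rate $\Phi_{k_1}(\rho)-3\epsilon$ is achievable whenever it is positive. Letting $\epsilon\downarrow0$ and then $k_1\uparrow k$ completes the proof. $\Box$

\begin{thebibliography}{99}
\bibitem{AC93} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography, Part I: Secret sharing,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~39, 1993.
\bibitem{CFPRS} R.~Canetti, B.~Fuller, O.~Paneth, L.~Reyzin and A.~Smith, ``Reusable fuzzy extractors for low--entropy distributions,'' {\it J.\ Cryptology}, vol.~34, 2021.
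\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.
\bibitem{DORS08} Y.~Dodis, R.~Ostrovsky, L.~Reyzin and A.~Smith, ``Fuzzy extractors: How to generate strong keys from biometrics and other noisy data,'' {\it SIAM J.\ Comput.}, vol.~38, pp.~97--139, 2008.
\bibitem{FP18} B.~Fuller and L.~Peng, ``Continuous--source fuzzy extractors: Source uncertainty and security,'' Cryptology ePrint Archive, 2018/461.
\bibitem{FRS} B.~Fuller, L.~Reyzin and A.~Smith, ``When are fuzzy extractors possible?'' {\it Proc.\ ASIACRYPT}, 2016; {\it IEEE Trans.\ Inform.\ Theory}, vol.~66, 2020.
\bibitem{HR05} T.~Holenstein and R.~Renner, ``One--way secret--key agreement and applications to circuit polarization and immunization of public--key encryption,'' {\it Proc.\ CRYPTO}, 2005.
\bibitem{IW10} T.~Ignatenko and F.~M.~J.~Willems, ``Biometric security from an information--theoretical perspective,'' {\it Foundations and Trends in Communications and Information Theory}, vol.~7, 2010.
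\bibitem{KM77} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in {\it Topics in Information Theory}, North--Holland, 1977.
\bibitem{MP18} A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~64, 2018.
\bibitem{McD89} C.~McDiarmid, ``On the method of bounded differences,'' in {\it Surveys in Combinatorics}, Cambridge University Press, 1989.
\bibitem{M17} N.~Merhav, ``Ensemble performance of biometric authentication systems based on secret key generation,'' arXiv:1707.09108, 2017.
\bibitem{M18} N.~Merhav, ``False--accept/false--reject trade--offs in biometric authentication systems,'' arXiv:1805.12333, 2018.
\bibitem{Mon08} A.~Montanari, ``Estimating random variables from random sparse observations,'' {\it European Trans.\ Telecommunications}, vol.~19, 2008.
\bibitem{OU13} O.~Ozel and S.~Ulukus, ``Wiretap channels: Implications of the more capable condition and cyclic shift symmetry,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~59, 2013.
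\bibitem{PW17} Y.~Polyanskiy and Y.~Wu, ``Strong data--processing inequalities for channels and Bayesian networks,'' in {\it Convexity and Concentration}, Springer, 2017.
\bibitem{RT12} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' {\it Proc.\ SODA}, 2012.
\bibitem{V04} S.~Vadhan, ``Constructing locally computable extractors and cryptosystems in the bounded--storage model,'' {\it J.\ Cryptology}, vol.~17, 2004.
\end{thebibliography}
\end{document}
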